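\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hel}{\mathrm{Hel}}

\begin{document}
\title{A Characterization of Gibbsian Latent Gaussian Process Models with Application to Forecasting Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated binary outcomes, such as remissions of a relapsing disease, are often modeled by thresholding a latent stationary Gaussian process. A forecast from such a model depends on the whole record, and little is known about this dependence when the record is unusual. We determine exactly when it is stable. For every stationary Gaussian field on $\Z^d$ and every threshold, four properties are equivalent: forecasts stay away from 0 and 1; forecasts are continuous nondegenerate functions of the past; the outcomes form a Gibbs measure; and the covariance is absolutely summable with a strictly positive spectral density. This completes the picture begun by Lebowitz and Maes, who showed that the sign of the massless free field is not Gibbsian. In the stable case we find, up to constants, the largest influence of a record on one outcome, on the law of a distant block of outcomes, and on its log-likelihood. These are the norms of the latent cross-covariance from $\ell^\infty$ to $\ell^\infty$, $\ell^2$ and $\ell^1$. Within this class, necessary and sufficient conditions for $\phi$-mixing and $\psi$-mixing follow.
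\end{abstract}

\section{Introduction}
\subsection{Background}

We consider forecasts of longitudinal binary outcomes under a latent Gaussian process (LGP) model. In this model a patient responds at a visit when an unobserved Gaussian process exceeds a threshold. \citet{XJ} used it to monitor clinical trials for relapsing diseases and to forecast each patient's responses. Related constructions are standard for binary and count series \citep{Kedem,Jia}.

Xu and Ji singled out three influences on a forecast: the mean and covariance functions, the number of past visits, and the threshold. They studied these by simulation. Their consistency theorem treats the outcomes as independent Bernoulli variables given one response curve, so it does not describe what a patient's own history contributes. In the Markov logistic model of \citet{ZLS} that contribution is explicit. In an LGP model, the forecast is a ratio of Gaussian orthant probabilities whose dimension grows with the record.

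A monitoring procedure must handle whichever record occurs, including long remissions and regular cycles of relapse. One would therefore like to know 1) whether some record can drive a forecast arbitrarily close to certainty, 2) whether old visits can be discarded with a small error for every record, and 3) how much a record can say about the distant future. We show that the first two questions have the same answer, given by a condition on the covariance alone. Under that condition we answer the third up to constants.

\subsection{Thresholded Gaussian Processes}

The first two questions have a history in statistical mechanics. A binary field is a Gibbs measure for an absolutely summable interaction exactly when the conditional probabilities at each site, given all other sites, are positive and continuous \citep{Sullivan,Kozlov}. The same property with conditioning on the past defines a regular $g$-measure. In general neither property implies the other \citep{FGM,BEEL}. \citet{LM} proved that the sign of the massless free field is not Gibbsian. \citet{DvE} and \citet[Section 4.4]{EFS} extended this to other massless fields. The mechanism there is that a large block of equal signs has a probability which is not exponentially small. We are not aware of an earlier necessary and sufficient condition for either property.

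Much more is known when the Gaussian process itself is observed. Its mixing properties have spectral characterizations \citep{IR}, and it is $\phi$-mixing only if it is $m$-dependent \citep[Section 17.3]{IL}. Bounds that are uniform over binary records therefore cannot simply be inherited from the latent process. The condition that we find is familiar from linear prediction: by a theorem of \citet{Baxter}, for a nonsingular time series it is equivalent to absolute summability of the partial autocorrelations.

Our proof of sufficiency uses the covariance representation of \citet{HS}. Related locality bounds have been obtained for sparse or diagonally dominant interactions \citep{Menz,CLT}. To dispense with both assumptions, we adapt Sj\"ostrand's commutator proof of the Wiener lemma for matrices \citep{Baskakov,Sjostrand}. We also split off white noise to obtain a smooth log-concave law, a device used by \citet{BB}. Gaussian interpolation, used in Section 4, is a standard source of additive decoupling inequalities \citep{Piterbarg,Muirhead}. We combine it with Grothendieck's inequality to get multiplicative ones. The main new step in the proof of necessity is a fixed-point construction of a mixture of records with a prescribed effect on the forecast.

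\subsection{Motivating Examples}

\citet{XJ} considered two covariance functions. For weekly visits at lag $k$ they are
\begin{align}
&\theta_1^2\exp(-\varrho^2k^2)+J^2I(k=0),\label{se}\\
&\theta_1^2\exp\{-\varrho^2\sin^2(\pi k/\theta_2)\}+J^2I(k=0),\label{per}
\end{align}
where $\theta_1,\varrho\ne0$ and $J$ is a jitter. They used the second for a lupus trial. These two models fall on opposite sides of our criterion.

A third example shows that the boundary cannot be read from the size of the spectral density. Take correlations
\begin{equation}\label{white}
r_0=1,\qquad r_k=\frac{\gamma\sin|k|}{|k|\log(|k|+1)}\quad(k\ne0).
\end{equation}
For small $\gamma>0$ the spectral density is continuous and uniformly close to that of white noise. We will see that some records nevertheless make the next outcome almost certain.

Section 2 sets out the model. Section 3 characterizes stable forecasts, and Section 4 measures their memory. Section 5 returns to the examples, and Section 6 is a short discussion. Proofs are in Appendix A. The published results that they use are stated as (B1)--(B6) in Appendix B.

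\section{Probability Model}
\subsection{Latent Gaussian Process}

Outcomes are indexed by $\Z^d$. The case $d=1$ describes one patient with equally spaced visits, and $d\ge2$ covers spatial data. We write $|k|$ for the maximum norm and $k\prec j$ for the lexicographic order. The past of $j$ is $\{k:k\prec j\}$.

Let $\tau=(\tau_k)$ be a centered stationary Gaussian field with $r_k=\E\tau_0\tau_k$ and $r_0=1$. Any jitter is included in $\tau$. The spectral measure $F$ on $(\R/2\pi\Z)^d$ satisfies $r_k=\int\exp(\ii k\cdot\lambda)F(d\lambda)$. Its density with respect to normalized Haar measure, when it exists, is $f$. Given a bounded mean $(\mu_k)$ and a threshold $a_h$, the outcomes are
\[
e_k=I(\mu_k+\tau_k>a_h)=I(\tau_k>u_k),\qquad u_k=a_h-\mu_k,\qquad U=\sup_k|u_k|.
\]
A \emph{record} on a finite set $A$ is an event $\{e_A=\omega\}$ with $\omega\in\{0,1\}^A$. Our criterion is
\begin{equation}\label{W}
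\sum_k|r_k|<\infty\qquad\text{and}\qquad f(\lambda)=\sum_kr_k\cos(k\cdot\lambda)>0\ \text{ for all }\lambda.\tag{W}
\end{equation}
Positive constants $c,C$ may change from line to line. They depend on the model, but never on sets of sites or on records.

\subsection{Probit Representation}

Suppose that $F$ has a density with $0<2\sigma^2\le f\le M$ almost everywhere, as it does under (W). We may then write $\tau_k=Y_k+\sigma\zeta_k$. Here the $\zeta_k$ are independent standard normal variables, and $Y$ is an independent Gaussian field with covariance
\[
\Gamma_{jk}=r_{j-k}-\sigma^2I(j=k),\qquad \sigma^2{\bf I}\preceq\Gamma\preceq M{\bf I}.
\]
Given $Y$, the outcomes are independent with success probabilities $H_k(Y_k)$, where $H_k(y)=\Phi\{(y-u_k)/\sigma\}$. Put
\[
V_k^1=-\log H_k,\qquad V_k^0=-\log(1-H_k).
\]
Their second derivatives lie in $(0,\sigma^{-2})$, because $0<(-\log\Phi)''<1$. Their first derivatives at zero are bounded in absolute value by some $C_0$ that does not depend on $k$.

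\section{Forecast Stability}

We need to control all posterior laws of $Y$ at once, together with some small perturbations of the prior. We first define this class, and then give four lemmas and the main theorem.

\begin{definition}
Assume (W) and let $\Lambda\subset\Z^d$ be finite. A law on $\R^\Lambda$ is admissible if it has the form
\[
\nu_{G,V}(dy)\propto\exp\Big\{-\sum_{k\in\Lambda}V_k(y_k)\Big\}\,N(0,G)(dy),
\]
where $\sigma^2{\bf I}\preceq G\preceq M{\bf I}$, $|G_{jk}|\le|r_{j-k}|$, and each $V_k$ is smooth with $-1/(2M)\le V_k''\le\sigma^{-2}$ and $|V_k'(0)|\le C_0$.
\end{definition}

For $A\subset\Lambda$, the posterior of $Y_\Lambda$ given $e_A=\omega$ is admissible. It has $G=\Gamma_\Lambda$, $V_k=V_k^{\omega_k}$ on $A$, and $V_k=0$ elsewhere.

\begin{lemma}\label{local}
Let $q\in\ell^1(\Z^d)$ be nonnegative and let $\epsilon>0$. There is a nonnegative $\kappa\in\ell^1(\Z^d)$ with the following property. Let $\Lambda$ be finite, and let $Q$ be a symmetric matrix on $\Lambda$ with $Q\succeq\epsilon{\bf I}$ and $|Q_{jk}|\le q_{j-k}$. If elements $v_j,g_j$ of a real Hilbert space satisfy
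\[
\langle(Qv)_j,v_j\rangle\le\langle g_j,v_j\rangle\qquad\text{for every }j\in\Lambda,
\]
then $\|v_j\|\le\sum_k\kappa_{j-k}\|g_k\|$ for every $j\in\Lambda$. If $\sum|m|^sq_m<\infty$ for a given $s>0$, or if $q$ decays exponentially, then $\kappa$ can be chosen with the same property.
\end{lemma}

\begin{lemma}\label{cov}
Assume (W). There are a nonnegative $\kappa\in\ell^1(\Z^d)$ and a constant $C$ such that the following hold for every admissible $\nu=\nu_{G,V}$.
\begin{enumerate}
\item[(a)] For smooth $g,h$ whose derivatives grow at most linearly,
\[
|\Cov_\nu\{g(Y_j),h(Y_k)\}|\le\kappa_{j-k}\,\|g'(Y_j)\|_{L^2(\nu)}\|h'(Y_k)\|_{L^2(\nu)}.
\]
\item[(b)] $\E_\nu Y_k^2\le C$ for all $k$.
\item[(c)] If $\tilde\nu=\nu_{G,\tilde V}$ is admissible and $|V_k'(y)-\tilde V_k'(y)|\le\delta_k(1+|y|)$, then for smooth Lipschitz $g$,
\[
|\E_\nu g(Y_j)-\E_{\tilde\nu}g(Y_j)|\le C\|g'\|_\infty\sum_k\kappa_{j-k}\delta_k.
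\]
\end{enumerate}
The sequence $\kappa$ inherits a polynomial moment or exponential decay from $r$.
\end{lemma}

The next two lemmas concern necessity and do not assume (W).

\begin{lemma}\label{density}
Suppose that, for some $c>0$, every record on every finite set $A$ has probability between $c^{|A|}$ and $(1-c)^{|A|}$. Then $F$ has a density that is essentially bounded and bounded away from zero.
\end{lemma}

\begin{lemma}\label{sum}
Suppose that $F$ has such a density. Suppose also that, for some $c>0$, $c\le P(e_0=1\mid e_A=\omega)\le1-c$ for every record in the past of $0$. Then $\sum_k|r_k|<\infty$.
\end{lemma}

\begin{theorem}\label{main}
For any stationary Gaussian field $\tau$ on $\Z^d$, any bounded mean and any threshold, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (W) holds.
\item[(ii)] There is $c>0$ such that $c\le P(e_j=1\mid e_A=\omega)\le1-c$ for every $j$ and every record of positive probability in the past of $j$.
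\item[(iii)] There is $c>0$ such that each $P(e_j=1\mid e_k,\,k\prec j)$ has a version with values in $[c,1-c]$ that is continuous in the product topology.
\item[(iv)] There is $c>0$ such that each $P(e_j=1\mid e_k,\,k\ne j)$ has such a version.
\end{enumerate}
When these hold, for all finite $A'\subset A$, all $j\notin A$ and all $\omega$,
\begin{equation}\label{screen}
\big|P(e_j=1\mid e_A=\omega)-P(e_j=1\mid e_{A'}=\omega_{A'})\big|\le C\sum_{k\in A\setminus A'}\kappa_{j-k},
\end{equation}
where $\kappa$ is the summable sequence of Lemma \ref{cov}.
\end{theorem}

For a constant mean, (iv) says that the outcomes form a Gibbs measure. For $d=1$, (iii) says that they form a regular $g$-measure. These two notions thus coincide for thresholded Gaussian processes. Both follow from (ii), which makes no continuity requirement, and neither depends on the threshold.

\section{Posterior Inference}
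\subsection{Forecast}

Let $d=1$ and consider a forecast that uses only the last $L$ visits. Under (W), its error on the log-odds scale is at most $C\sum_{m>L}\kappa_m$ for every record, by (ii) and \eqref{screen}. The resulting Markov approximation to the log-likelihood of $K$ visits has error at most $CK\sum_{m>L}\kappa_m$.

Now suppose that (W) fails, the mean is constant and the covariance is nonsingular. The truncated log-odds take finitely many finite values, while the full log-odds are unbounded. The worst-case error is then infinite for every $L$. There is no intermediate case.

We next measure how much a record says about other outcomes. For disjoint finite sets $A$ and $B$, let
\[
R=(r_{j-k})_{j\in B,\,k\in A},\qquad\|R\|_{\infty\to p}=\max_{\|x\|_\infty\le1}\|Rx\|_p.
\]
Write $P_B$ for the law of $e_B$ and $P_B^\omega$ for its law given $e_A=\omega$. The Hellinger distance is $\Hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. The notation $a\asymp b$ means $cb\le a\le Cb$.

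\begin{theorem}\label{norms}
Assume (W). There is $n_0$ such that, for all finite $A,B$ at distance at least $n_0$,
\begin{align}
\max_\omega\max_{j\in B}\big|P(e_j=1\mid e_A=\omega)-P(e_j=1)\big|&\asymp\|R\|_{\infty\to\infty},\label{n1}\\
\max_\omega\Hel(P_B^\omega,P_B)&\asymp\min\{1,\|R\|_{\infty\to2}\},\label{n2}\\
\max_{\omega,\omega'}\Big|\log\frac{P_B^\omega(\omega')}{P_B(\omega')}\Big|&\asymp\|R\|_{\infty\to1}.\label{n3}
\end{align}
Both bounds in \eqref{n1}, and the upper bounds in \eqref{n2} and \eqref{n3}, hold for all disjoint $A,B$.
\end{theorem}

For example, the largest effect of $K$ consecutive visits on a forecast $n$ visits after the last of them has exact order $|r_n|+\dots+|r_{n+K-1}|$.

\subsection{Mixing}

Let $d=1$. Define
\[
\phi(n)=\sup|P(D'\mid D)-P(D')|,\qquad\psi(n)=\sup\Big|\frac{P(D\cap D')}{P(D)P(D')}-1\Big|.
\]
The suprema are over $m\in\Z$ and events $D\in\sigma(e_k:k\le m)$ and $D'\in\sigma(e_k:k\ge m+n)$ of positive probability. The outcomes are $\phi$-mixing or $\psi$-mixing if the corresponding coefficient tends to zero. They are \emph{quasi-Bernoulli} if, for $n=1$, the ratio in $\psi$ is bounded away from zero and infinity.

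Let $\mathcal K_n=(r_{n+j+k})_{j,k\ge0}$ be the Hankel matrix of the correlations. Its norms are defined as suprema over finite submatrices.

\begin{corollary}\label{mix}
Under (W), the outcomes are $\phi$-mixing if and only if $\|\mathcal K_1\|_{\infty\to2}<\infty$, and $\psi$-mixing if and only if $\|\mathcal K_1\|_{\infty\to1}<\infty$. With no assumption on $r$, they are quasi-Bernoulli if and only if (W) holds and $\|\mathcal K_1\|_{\infty\to1}<\infty$.
\end{corollary}

For nonnegative correlations the two norm conditions read $\sum_{n\ge1}(\sum_{k\ge n}r_k)^2<\infty$ and $\sum_{k\ge1}kr_k<\infty$.

\section{Model Assessment}

Covariance \eqref{se}, scaled to unit variance, satisfies (W). This is so even for $J=0$, by Poisson summation. The outcomes are $\psi$-mixing, and old visits can be dropped with an exponentially small error. Covariance \eqref{per} does not tend to zero, so it violates (W) for every period and every jitter. In that model some records give forecasts arbitrarily close to 0 or 1.

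In example \eqref{white}, $f(\lambda)=1+\gamma\{S(1+\lambda)+S(1-\lambda)\}$, where $S(x)=\sum_{k\ge1}\sin(kx)/\{k\log(k+1)\}$. This sine series converges uniformly, since its coefficients decrease and are $o(1/k)$. However, $\sum|r_k|=\infty$. The outcomes are therefore not Gibbsian, although the latent field is not massless and its spectrum is nearly flat.

Positivity of $f$ is also needed. Let $\tau_k=(\zeta_k-\zeta_{k-1})/\sqrt2$ and $u_k=0$, so that $f(0)=0$. A run of $n$ responses has probability $1/(n+1)!$. The forecast after such a run is $1/(n+2)$.

Finally, consider a cycle whose coherence fades,
\[
r_k=(1+|k|)^{-\alpha}\cos(2\pi k/\theta),\qquad\alpha,\theta>0.
\]
By P\'olya's criterion this remains positive definite when $r_0$ is lowered slightly. Hence (W) holds exactly when $\alpha>1$. In that case row $j$ of $\mathcal K_1$ has absolute sum $O(j^{1-\alpha})$. Summation by parts shows that the vector $x_k=\exp(-2\pi\ii k/\theta)$ attains this order in all large rows. Thus $\|\mathcal K_1\|_{\infty\to p}<\infty$ exactly when $(\alpha-1)p>1$, for $p=1,2$. For every period and threshold, forecasts are stable exactly when $\alpha>1$. The outcomes are $\phi$-mixing for $\alpha>3/2$ but not for $1<\alpha\le3/2$, and $\psi$-mixing for $\alpha>2$ but not for $1<\alpha\le2$.

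\section{Discussion}

We have identified all stationary latent Gaussian processes whose binary forecasts are stable, and have measured the memory of those forecasts. Of the three influences considered by \citet{XJ}, the covariance alone decides stability. A bounded mean and the threshold affect only constants, and the number of visits enters through \eqref{screen} and \eqref{n1}.

The results concern known parameters and equally spaced visits, and they are worst-case statements over records. They do not give error rates for a trial stopping rule. We have not characterized the models whose forecasts are continuous but reach 0 or 1. Nor have we characterized mixing outside (W), where it can occur, as the differenced noise of Section 5 shows.

\section*{Appendix A: Proofs of Lemmas and Theorems}

\subsection*{A.1: Proof of Lemma \ref{local}}
\begin{proof}
Let $N\ge1$ be an integer, to be chosen below. For $i\in\Z^d$ put $\chi_i(k)=(1-|k/N-i|)_+$ and $y_i=\|\chi_iv\|$, the norm being that of $\ell^2(\Lambda)$ with values in the Hilbert space. Partition $\Z^d$ into sets $B_l$ such that $|k/N-l|\le1/2$ on $B_l$. Then $\|1_{B_l}v\|\le2y_l$.

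Multiply the hypothesis by $\chi_i(j)^2$ and sum over $j$. This gives $\langle\chi_iQv,\chi_iv\rangle\le\|\chi_ig\|y_i$. Since $\chi_iQ=Q\chi_i+[\chi_i,Q]$ and $Q\succeq\epsilon{\bf I}$,
\begin{equation}\label{block}
\epsilon y_i\le\|\chi_ig\|+2\sum_l\big\|[\chi_i,Q]1_{B_l}\big\|\,y_l.
\end{equation}
The $(j,k)$ entry of the commutator is $\{\chi_i(j)-\chi_i(k)\}Q_{jk}$. Its absolute value is at most $q_{j-k}\min(1,|j-k|/N)$. For $k\in B_l$ it vanishes unless $|i-l|<3/2$ or $|i-l-(j-k)/N|<3/2$. By Young's inequality, the operator norm in \eqref{block} is at most $\beta_{i-l}$, where
\[
\beta_i=\sum_mq_m\min(1,|m|/N)\,I\big(|i|<3/2\text{ or }|i-m/N|<3/2\big).
\]
Dominated convergence gives
\[
\sum_i\beta_i\le2\cdot3^d\sum_mq_m\min(1,|m|/N)\longrightarrow0\qquad(N\to\infty).
\]
Choose $N$, depending only on $q$ and $\epsilon$, so that $\sum\beta_i\le\epsilon/4$. The convolution series $b=\epsilon^{-1}\sum_{n\ge0}(2\beta/\epsilon)^{*n}$ converges in $\ell^1$. Since $y$ is bounded, iteration of \eqref{block} gives $y_i\le\sum_lb_{i-l}\|\chi_lg\|$.

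For $j\in B_i$ we have $\|v_j\|\le2y_i$. Also $\|\chi_lg\|\le\sum_{|k/N-l|<1}\|g_k\|$. The conclusion therefore holds with the summable sequence
\[
\kappa_m=2\sum_{|i-m/N|<3/2}b_i.
\]

For the last assertion, let $w(m)$ be $(1+|m|)^s$ or $\exp(s|m|)$, with $\sum q_mw(m)<\infty$. The same estimate gives $\sum\beta_iw(i)\le C\sum q_mw(m)\min(1,|m|/N)\to0$. As $w$ is submultiplicative, $\sum b_iw(i)<\infty$ for large $N$. Hence $\sum\kappa_mw(m/N)<\infty$.
\end{proof}

\subsection*{A.2: Proof of Lemma \ref{cov}}
\begin{proof}
(a) Apply Lemma \ref{local} with $Q=G$ and with $v$ a column of $G^{-1}$. It gives one summable sequence $\kappa'$ with $|(G^{-1})_{jk}|\le\kappa'_{j-k}$ for all admissible $G$. Hence $Q=G^{-1}-{\bf I}/(2M)$ satisfies the hypotheses of Lemma \ref{local}, with $\epsilon=1/(2M)$ and a fixed $q$.

The law $\nu$ has density proportional to $\exp(-\Psi)$, where $\nabla^2\Psi=G^{-1}+\mathrm{diag}(V_l'')$ is bounded and is at least ${\bf I}/(2M)$. Let $v$ be the vector field that (B2) associates with $h(y_k)$. Taking the test function $v_j$ in its $j$th equation gives
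\[
\E_\nu\|\nabla v_j\|_2^2+\E_\nu\big[\{V_j''+1/(2M)\}v_j^2\big]+\E_\nu[(Qv)_jv_j]=I(j=k)\,\E_\nu[h'(Y_k)v_j].
\]
The first two terms are nonnegative. Lemma \ref{local} in the Hilbert space $L^2(\nu)$ yields $\|v_j\|\le\kappa_{j-k}\|h'(Y_k)\|$. The covariance in (a) equals $\E_\nu[g'(Y_j)v_j]$, so (a) follows. Both applications of Lemma \ref{local} preserve the stated decay properties.

(b) By (a), $\Var_\nu Y_k\le\kappa_0$. For $0\le s\le1$ let $\E_s$ denote expectation under the admissible law $\nu_{G,sV}$, and put $m(s)=\max_k|\E_sY_k|$. Since $|V_k'(y)|\le C(1+|y|)$, part (a) gives
\[
\Big|\frac d{ds}\E_sY_j\Big|=\Big|\sum_k\Cov_s\{Y_j,V_k(Y_k)\}\Big|\le C\|\kappa\|_1\{1+\sqrt{\kappa_0}+m(s)\}.
\]
As $m(0)=0$, Gronwall's inequality bounds $m(1)$ by a constant.

(c) The laws with potentials $sV+(1-s)\tilde V$ are admissible. Along this path the derivative of the mean of $g(Y_j)$ is $-\sum_k\Cov\{g(Y_j),(V_k-\tilde V_k)(Y_k)\}$. Apply (a) and (b), and integrate over $s$.
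\end{proof}

\subsection*{A.3: Proof of Lemma \ref{density}}
\begin{proof}
We use the following observation twice. Given a finite set $B$ and a frequency $\lambda$, there is $\vartheta\in\{0,\pi/2\}$ such that $|\cos(k\cdot\lambda+\vartheta)|\ge1/\sqrt2$ on at least half of $B$.

\emph{Upper bound.} Suppose that $F$ is not dominated by a multiple of Haar measure. Then there are cubes $S_n$ in the torus, with centers $\lambda_n$ and sides $\ell_n$, such that $F(S_n)/\ell_n^d\to\infty$. By subdividing we may assume $\ell_n\to0$. Apply the observation to $\lambda_n$ and $\{k:|k|\le1/(5d\ell_n)\}$. It gives a phase $\vartheta_n$ and a subset $A_n$ with $|A_n|\ge(5d\ell_n)^{-d}/2$.

Fix $T$ with $P(|\tau_0|<T-U)\ge1-c/2$, and set
\[
h_k=\frac{2T}{F(S_n)}\int_{S_n}\cos(k\cdot\lambda+\vartheta_n)F(d\lambda),\qquad k\in A_n.
\]
Here $|k\cdot(\lambda-\lambda_n)|\le1/10$, so $|h_k|\ge T$. The Cauchy--Schwarz inequality gives
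\[
\Big(\sum z_kh_k\Big)^2\le\frac{4T^2}{F(S_n)}\Var\Big(\sum z_k\tau_k\Big)\qquad\text{for all real }z.
\]
If $|\tau_k-h_k|<T-U$ on $A_n$, then $e_k=I(h_k>0)$ on $A_n$. By (B3), this record has probability at least
\[
\exp\{-2T^2/F(S_n)\}(1-c/2)^{|A_n|}.
\]
Since $1/F(S_n)=o(|A_n|)$, this exceeds $(1-c)^{|A_n|}$ for large $n$, a contradiction. So $F$ has a density $f\le M$.

\emph{A small-ball estimate.} The covariance of $\tau_A$ has trace $|A|$ and norm at most $M$. The number $m$ of its eigenvalues that are at least $1/2$ therefore satisfies $m\ge|A|/(2M)$. The projection of $\tau_A$ on their eigenvectors has density at most $\pi^{-m/2}$. A ball of radius $t$ in $\R^m$ has volume at most $(5.5\pi t^2/m)^{m/2}$. Taking $t=\epsilon\sqrt{|A|}$, we obtain, when $11M\epsilon^2<1$,
\begin{equation}\label{ball}
P(|\tau_k-u_k|\le\epsilon\text{ for all }k\in A)\le(11M\epsilon^2)^{|A|/(4M)}.
\end{equation}

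\emph{Lower bound.} Suppose that the essential infimum of $f$ is zero, and let $\eta>0$. The Fej\'er means of $f$ converge to $f$ in $L^1$. Hence there are a cube $B\subset\Z^d$ with $|B|\ge2$ and a frequency $\lambda$ such that $\E|\sum_{k\in B}\exp(\ii k\cdot\lambda)\tau_k|^2\le\eta|B|$. Put $h_k=\pm\cos(k\cdot\lambda+\vartheta)$, with $\vartheta$ from the observation. Choose the common sign so that $\sum_Bh_ku_k\ge0$. Then $\Var(\sum_Bh_k\tau_k)\le\eta|B|$.

On the record $e_k=I(h_k>0)$, $k\in B$, we have
\[
\sum_B|h_k|\,|\tau_k-u_k|=\sum_Bh_k(\tau_k-u_k)\le\sum_Bh_k\tau_k.
\]
If the right side is at most $\epsilon|B|/6$, then fewer than $|B|/4$ sites have both $|h_k|\ge1/\sqrt2$ and $|\tau_k-u_k|>\epsilon$. So at least $|B|/4$ sites have $|\tau_k-u_k|\le\epsilon$. A Gaussian tail bound, \eqref{ball} and a union bound give
\[
c^{|B|}\le\exp\Big(-\frac{\epsilon^2|B|}{72\eta}\Big)+2^{|B|}(11M\epsilon^2)^{|B|/(16M)}.
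\]
Choose first $\epsilon$ and then $\eta$ so small that each term is at most $(c/2)^{|B|}$, whatever the size of $B$. This is a contradiction, because $|B|\ge2$.
\end{proof}

\subsection*{A.4: Proof of Lemma \ref{sum}}
\begin{proof}
The representation of Section 2.2 is available. Let $A$ be a finite set in the past of $0$. By (B1), $\Var(\tau_0\mid e_A=\omega)\le M+1$. Each side of $u_0$ has conditional probability at least $c$, so Chebyshev's inequality gives
\[
|\E(Y_0\mid e_A=\omega)|=|\E(\tau_0\mid e_A=\omega)|\le L-1,\qquad L:=1+U+\sqrt{(M+1)/c}.
\]
Averaging over records shows that every positive function $w$ satisfies
\begin{equation}\label{tiltbound}
|\E\{Y_0w(e_A)\}|\le(L-1)\,\E w(e_A).
\end{equation}

Choose $t_0\in(0,1/2]$ such that $|\{\log(1+tH_k)\}''|\le1/(2M)$ for all $k$ and $|t|\le t_0$. For $t\in[-t_0,t_0]^A$, let $\E_t$ denote expectation after reweighting by $w=\prod_{k\in A}(1+t_ke_k)$. The law of $Y$ is then reweighted by $\prod_{k\in A}\{1+t_kH_k(Y_k)\}$. For $j\in A\cup\{0\}$, (B1) gives $\Var_tY_j\le2M$, and Gaussian integration by parts gives
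\begin{equation}\label{stein}
\E_tY_j=\sum_{k\in A}\Gamma_{jk}\,t_k\rho_k(t),\qquad\rho_k(t)=\E_t\frac{H_k'(Y_k)}{1+t_kH_k(Y_k)}>0.
\end{equation}
If $|\E_tY_k|\le3L$, then $|Y_k|\le3L+2\sqrt M$ with probability at least $1/2$. Thus there is $c_1>0$, independent of $A$, $t$ and $k$, such that
\begin{equation}\label{rho}
|\E_tY_k|\le3L\quad\Longrightarrow\quad\rho_k(t)\ge c_1.
\end{equation}

Suppose that $\sum|r_k|=\infty$. Since $F$ has a density, $r_k\to0$. Let $A$ consist of $n$ sites in the past of $0$ with the largest values of $|r_k|$, and put $s_n=\sum_A|r_k|$. As $r$ is even, $s_n\to\infty$, and the sum of $|r|$ over any $n$ sites is at most $1+2s_n$. Take $n$ so large that $s_n\ge1$ and $L/s_n\le c_1t_0$. The numbers $x_k=(L/s_n)\,\mathrm{sign}(r_k)$ then satisfy
\begin{equation}\label{charge}
\sum_{k\in A}\Gamma_{0k}x_k=L,\qquad\sum_{k\in A}|\Gamma_{jk}x_k|\le3L\quad\text{for all }j.
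\end{equation}

The continuous map
\[
t\longmapsto\Big(\frac{x_k}{\max\{\rho_k(t),c_1\}}\Big)_{k\in A}
\]
sends $[-t_0,t_0]^A$ into itself. By Brouwer's theorem it has a fixed point $t$. There $|t_k\rho_k(t)|\le|x_k|$, so \eqref{stein} and \eqref{charge} give $|\E_tY_k|\le3L$ for all $k\in A$. By \eqref{rho}, $\rho_k(t)\ge c_1$, and hence $t_k\rho_k(t)=x_k$ exactly. Now \eqref{stein} and \eqref{charge} give $\E_tY_0=L$. This contradicts \eqref{tiltbound}.
\end{proof}

\subsection*{A.5: Proof of Theorem \ref{main}}
\begin{proof}
Assume (i). For any finite $A$ and $j\notin A$, let $\nu$ be the posterior of $Y_{A\cup\{j\}}$ given $e_A=\omega$. Then $P(e_j=1\mid e_A=\omega)=\E_\nu H_j(Y_j)$, which lies in $[c,1-c]$ by Lemma \ref{cov}(b). Conditioning only on $A'$ amounts to setting the potentials on $A\setminus A'$ to zero. So Lemma \ref{cov}(c) gives \eqref{screen}.

Let $A$ increase to the past of $j$, or to $\Z^d\setminus\{j\}$. By \eqref{screen} the conditional probabilities converge uniformly in $\omega$. The limit is continuous and has values in $[c,1-c]$. By martingale convergence it is a version of the required conditional probability. This proves (iii) and (iv).

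Each of (iii) and (iv) implies (ii) by the tower property. Finally, assume (ii). Induction and the chain rule in lexicographic order show that every record on $A$ has probability in $[c^{|A|},(1-c)^{|A|}]$. Lemmas \ref{density} and \ref{sum} show that $r$ is absolutely summable and that $f$ is essentially bounded away from zero. The continuous version of $f$ is thus positive everywhere, which is (i).
\end{proof}

\subsection*{A.6: Proof of Theorem \ref{norms}}
\begin{proof}
For $0\le s\le1$, obtain $G_s$ from $\Gamma_{A\cup B}$ by multiplying the entries between $A$ and $B$ by $s$. It is a convex combination of $\Gamma_{A\cup B}$ and its block diagonal, so it meets the requirements of Definition 1. We use admissible potentials for which each $\exp(-V_k)$ is an affine function of $H_k$. Write $\E_s$ for expectation under $\nu_{G_s,V}$, and put $W_A=\prod_{k\in A}\exp\{-V_k(Y_k)\}$, with $W_B$ defined likewise. By (B4),
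\begin{equation}\label{I}
\log\frac{\E W_AW_B}{\E W_A\,\E W_B}=\int_0^1\sum_{j\in B,\,k\in A}r_{j-k}\,\E_s[V_j'(Y_j)V_k'(Y_k)]\,ds.
\end{equation}
If $V=0$ on $B$, the normalizing constant does not depend on $s$, and (B4) gives, for $j\in B$,
\begin{equation}\label{II}
\frac{\E\{H_j(Y_j)W_A\}}{\E W_A}-P(e_j=1)=-\int_0^1\sum_{k\in A}r_{j-k}\,\E_s[H_j'(Y_j)V_k'(Y_k)]\,ds.
\end{equation}

\emph{Proof of \eqref{n1}.} Take $V_k=V_k^{\omega_k}$ on $A$ in \eqref{II}. The function $-V_k'$ has the sign of $2\omega_k-1$. The functions $H_j'$ and $|V_k'|$ are bounded below on compact sets, uniformly in $j$ and $k$. Lemma \ref{cov}(b) therefore gives $c\le\E_s[H_j'|V_k'|]\le C$. Hence
\[
P(e_j=1\mid e_A=\omega)-P(e_j=1)=\sum_{k\in A}(2\omega_k-1)\,r_{j-k}\,c_{jk}(\omega),\qquad c\le c_{jk}(\omega)\le C.
\]
The upper bound follows. The choice $\omega_k=I(r_{j-k}>0)$ gives the lower bound.

\emph{Upper bound in \eqref{n3}.} Use the potentials of the records $\omega$ and $\omega'$ in \eqref{I}. The left side is then $\log\{P_B^\omega(\omega')/P_B(\omega')\}$. By Lemma \ref{cov}(b), the variables $V_k'(Y_k)$ have bounded norms in $L^2(\nu_{G_s,V})$. Grothendieck's inequality bounds the absolute value of the integrand by $C\|R\|_{\infty\to1}$.

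\emph{Upper bound in \eqref{n2}.} Let $\nu$ be the posterior given $e_A=\omega$, and let $\xi=(V_k'(Y_k))_{k\in A}$. The posterior density of $Y_B$ with respect to $N(0,\Gamma_B)$ is $g(y)=\E(W_A\mid Y_B=y)/\E W_A$. Under the prior, $Y_A$ given $Y_B=y$ has mean $R^\top\Gamma_B^{-1}y$ and a covariance that does not depend on $y$. Thus
\[
\nabla\log g(y)=-\Gamma_B^{-1}R\,\E_\nu(\xi\mid Y_B=y).
\]
By (B5) and Jensen's inequality, the Kullback--Leibler divergence of the posterior of $Y_B$ from its prior is at most
\[
\frac M{2\sigma^4}\E_\nu\|R\xi\|_2^2=\frac M{2\sigma^4}\sum_{k,l}(R^\top R)_{kl}\,\E_\nu\xi_k\xi_l\le C\|R^\top R\|_{\infty\to1}=C\|R\|_{\infty\to2}^2.
\]
Here we used Grothendieck's inequality again. Under both laws, $e_B$ arises from $Y_B$ through the same Markov kernel. This cannot increase the divergence, and the divergence dominates $\Hel^2$. Since also $\Hel\le\sqrt2$, the bound follows.

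\emph{A common estimate for the lower bounds.} Let $p\in\{1,2\}$ and $\mathcal N=\|R\|_{\infty\to p}$. Choose $x\in\{\pm1\}^A$ and $z\in\R^B$ with $z^\top Rx=\mathcal N$, where $z\in\{\pm1\}^B$ if $p=1$ and $\|z\|_2=1$ if $p=2$. Extend $x$ to $B$ by $x_j=z_j$ if $p=1$, and by $x_j=0$ if $p=2$. Let $b_k=\E H_k'(Y_k)\in[c,C]$. For small $\epsilon>0$ and $k\in A\cup B$, put
\[
V_k=-\log(1+\epsilon x_kH_k/b_k),\qquad g_k=\frac{H_k'}{b_k+\epsilon x_kH_k}.
\]
These potentials are admissible, and $-V_k'=\epsilon x_kg_k$. Comparison with $\tilde V=0$ in Lemma \ref{cov}(c) gives $\E_sg_k(Y_k)=1+O(\epsilon)$, uniformly. Lemma \ref{cov}(a) gives $|\Cov_s\{g_j(Y_j),g_k(Y_k)\}|\le C\kappa_{j-k}$.

Multiplying the coordinates of $x$ and $z$ by factors $1+O(\epsilon)$ changes $z^\top Rx$ by $O(\epsilon)\mathcal N$. Consequently
\[
T_s:=\sum_{j\in B,\,k\in A}z_jr_{j-k}x_k\,\E_s[g_j(Y_j)g_k(Y_k)]\ge(1-C\epsilon)\mathcal N-C\sum_{j,k}|z_jr_{j-k}|\kappa_{j-k}.
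\]
Let $R_j$ be row $j$ of $R$, and let $\delta=(\sum_{|m|\ge n_0}\kappa_m^2)^{1/2}$. The last sum is at most $\delta\sum_j|z_j|\,\|R_j\|_2$. If $\eta$ is a vector of independent fair signs, Khintchine's and H\"older's inequalities give
\[
\sum_j|z_j|\,\|R_j\|_2\le\sqrt3\,\E\sum_j|z_j|\,|(R\eta)_j|\le\sqrt3\,\mathcal N.
\]
Fix $\epsilon$ small and $n_0$ large, independently of $A$ and $B$. Then $T_s\ge\mathcal N/2$ for all $s$.

\emph{Lower bound in \eqref{n3}.} Take $p=1$. Define the positive weight $w_A=\prod_{k\in A}(1+\epsilon x_ke_k/b_k)$, and likewise $w_B$. Given $Y$, these are independent with means $W_A$ and $W_B$. So \eqref{I} gives
\[
\log\frac{\E w_Aw_B}{\E w_A\,\E w_B}=\epsilon^2\int_0^1T_s\,ds\ge\epsilon^2\mathcal N/2.
\]
The ratio on the left is a weighted average of the ratios $P_B^\omega(\omega')/P_B(\omega')$. One of them is at least as large.

\emph{Lower bound in \eqref{n2}.} Take $p=2$ and $S=\sum_{j\in B}z_je_j/b_j$. By \eqref{II},
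\[
\frac{\E Sw_A}{\E w_A}-\E S=\epsilon\int_0^1T_s\,ds\ge\epsilon\mathcal N/2.
\]
Hence some record has $\Delta:=\E(S\mid e_A=\omega)-\E S\ge\epsilon\mathcal N/2$. Conditioning on $Y$ and using Lemma \ref{cov}(a), we see that the variance of $S$ under both $P_B$ and $P_B^\omega$ is at most
\[
C\sum_jz_j^2+C\sum_{j,l}|z_jz_l|\kappa_{j-l}\le C_1.
\]
Center $S$ at the midpoint of its two means. The Cauchy--Schwarz inequality then gives $\Delta^2\le\Hel^2(P_B^\omega,P_B)(4C_1+\Delta^2)$. Therefore $\Hel(P_B^\omega,P_B)\ge c\min(1,\mathcal N)$.
\end{proof}

\subsection*{A.7: Proof of Corollary \ref{mix}}
\begin{proof}
In the definitions it suffices to take events that depend on finitely many outcomes. By averaging, $D$ may be taken to be a record, and so may $D'$ in the ratio defining $\psi$. Total variation distance lies between $\Hel^2/2$ and $\Hel$. The matrices $R$ that occur at separation $n$ are the finite submatrices of $\mathcal K_n$. Under (W), Theorem \ref{norms} thus shows that $\phi(n)\to0$ if and only if $\|\mathcal K_n\|_{\infty\to2}\to0$, and that $\psi(n)\to0$ if and only if $\|\mathcal K_n\|_{\infty\to1}\to0$.

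The matrix $\mathcal K_n$ is $\mathcal K_1$ with its first $n-1$ rows removed, and each row is summable. So $\|\mathcal K_n\|_{\infty\to p}<\infty$ for one $n$ implies $\|\mathcal K_1\|_{\infty\to p}<\infty$. Conversely, if the latter norm is finite, then $\mathcal K_1:c_0\to\ell^p$ is compact by Pitt's theorem. Compact subsets of $\ell^p$ have uniformly small tails, so $\|\mathcal K_n\|_{\infty\to p}\to0$. This proves the two mixing criteria.

If the outcomes are quasi-Bernoulli, then (ii) of Theorem \ref{main} holds, and hence so does (W). The lower bound in \eqref{n3} gives $\|\mathcal K_{n_0}\|_{\infty\to1}<\infty$, and so $\|\mathcal K_1\|_{\infty\to1}<\infty$. The converse follows from the upper bound in \eqref{n3}.
\end{proof}

\section*{Appendix B: Results Used}

\noindent{\bf (B1)} \citep{BL}. If $\nu\propto\exp(-\Psi)$ on $\R^n$ and $\nabla^2\Psi\succeq a{\bf I}$ with $a>0$, then each coordinate has variance at most $1/a$.

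\medskip\noindent{\bf (B2)} \citep{HS}. Suppose in addition that $\Psi$ is smooth with bounded Hessian. For $h$ in the Sobolev space $W^{1,2}(\nu)$ there are $v_1,\dots,v_n\in W^{1,2}(\nu)$ such that, for all $g\in W^{1,2}(\nu)$ and all $j$,
\[
\Cov_\nu(g,h)=\sum_l\E_\nu[v_l\,\partial_lg],\qquad
\E_\nu\Big[\nabla v_j\cdot\nabla g+g\sum_l(\partial_j\partial_l\Psi)v_l\Big]=\E_\nu[g\,\partial_jh].
\]

\medskip\noindent{\bf (B3)} (\citealp{Sidak}, and the Cameron--Martin formula; see \citealp{Bogachev}). Let $X$ be a centered Gaussian vector, and suppose that $(z\cdot h)^2\le a\Var(z\cdot X)$ for all $z$. Then
\[
P(|X_k-h_k|<t\text{ for all }k)\ge\exp(-a/2)\prod_kP(|X_k|<t).
\]

\medskip\noindent{\bf (B4)} (Gaussian interpolation; see \citealp{Piterbarg}). Let $G_s$ be a differentiable family of positive definite matrices, and let $g$ be smooth and bounded together with its first two derivatives. Then
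\[
\frac d{ds}\E_{N(0,G_s)}g=\frac12\sum_{j,k}\frac{d(G_s)_{jk}}{ds}\,\E_{N(0,G_s)}\partial_j\partial_kg.
\]

\medskip\noindent{\bf (B5)} \citep{Gross}. If $G\preceq M{\bf I}$ and $\nu$ has a smooth positive density $g$ with respect to $N(0,G)$, then $\E_\nu\log g\le(M/2)\,\E_\nu\|\nabla\log g\|_2^2$.

\medskip\noindent{\bf (B6)} (See \citealp{AK}.) Grothendieck's inequality: there is a universal $K_G$ such that $|\sum R_{jk}\langle\xi_j,\xi_k'\rangle|\le K_G\|R\|_{\infty\to1}$ for all vectors $\xi_j,\xi_k'$ in the unit ball of a real Hilbert space. Khintchine's inequality: $\|a\|_2\le\sqrt3\,\E|\sum a_k\eta_k|$ for independent fair signs $\eta_k$. Pitt's theorem: every bounded operator from $c_0$ to $\ell^p$, $1\le p<\infty$, is compact.

\end{document}
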